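# Sharp Bounds for Temporal Dependence under Time Reversal

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Forward backward methods for temporal dependence discovery assume that reversing time transposes the coefficients of a vector autoregression. Cheng, Bahadori and Liu justified this to first order as the coefficients tend to zero. We determine, up to absolute constants, the worst-case error of this assumption at every coupling strength. For a model with lag $P$ and gain at most $\rho<1$, the total squared error is at most a constant times $\rho^2(1-\rho)^{-1}\min\{P,(1-\rho)^{-1}\}^{1/2}\,\nu$, where $\nu$ measures the non-normality of the model in trace norm. The bound does not involve the number of series, and explicit models attain it. At gain one, small non-normality no longer controls the backward coefficients. It still controls their standardized version, through a sharp square-root law. Above gain one it controls neither.

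**Keywords:** Time Series Analysis; Granger Causality; Time Reversal; Spectral Factorization

## 1. INTRODUCTION

Networks of influence among genes, brain regions or users of social media are often inferred by fitting a vector autoregression (VAR) to a multivariate time series. The same record can also be read backward. If reversal simply exchanges cause and effect, the backward fit is a second estimate of the network. The forward backward Lasso Granger method of Cheng, Bahadori and Liu [4] averages the two estimates.

The basis for the method is Theorem 3.1 of [4]. It considers a stable VAR with isotropic noise whose coefficients $A_k$ have norm below $\delta$. It states that the backward coefficients satisfy $B_k=A_k^\top+o(\delta)$, and that the noise covariance changes by a term of order $\delta$. This is an asymptotic statement for a fixed number $N$ of series and a fixed lag $P$. It gives no guarantee for a large network whose couplings are of constant size.

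In this paper we remove the smallness assumption and find the exact order of the error. Two quantities matter. The *gain* is the largest amplification of the filter $A(z)=\sum_kA_kz^k$. The *non-normality* $\nu$ is the trace norm of $A^*A-AA^*$, averaged over frequencies. For gain at most $\rho<1$ we prove

$$
\sum_{k=1}^P\|B_k-A_k^\top\|_F^2\le c\,\min\left\{\frac{\rho^2}{1-\rho}\sqrt{\min\Big\{P,\frac1{1-\rho}\Big\}}\;\nu,\;\;N\right\},
$$

where $c$ is an absolute constant. The bound is optimal jointly in $\rho$, $P\ge2$ and $\nu/N$.

We also consider the backward equation after it has been rescaled to have unit noise covariance. For models with gain at most $\rho\le 2$ and $\nu\le\eta N$, where $\eta\le\rho^2$, its worst-case squared error per series has exact order

$$
\frac{\rho^2\eta}{(1-\rho)_++\sqrt\eta}+(\rho-1)_+ .
$$

Hence gain one is the threshold up to which almost normal networks are almost transposed by time reversal, in this standardized sense.

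Section 2 fixes the notation and reviews earlier work. Section 3 proves the upper bounds, Section 4 constructs the models that attain them, and Section 5 concludes.

## 2. PRELIMINARIES AND RELATED WORK

**Notation.** The forward time series is the stationary solution of

$$
y(t)=\sum_{k=1}^PA_k\,y(t-k)+\epsilon(t),\qquad A_k\in\mathbb R^{N\times N},
$$

with independent $\epsilon(t)\sim\mathcal N(0,\gamma I)$. Rescaling does not affect the coefficients, so we set $\gamma=1$. Let $A(z)=\sum_kA_kz^k$ and $\Phi(z)=I-A(z)$. Every model is assumed *stable*, meaning that $\det\Phi(z)\ne0$ for $|z|\le1$. The backward model is the regression on the future,

$$
y(t)=\sum_{k=1}^PB_k\,y(t+k)+\omega(t),\qquad \Omega=\operatorname{Var}\omega(t).
$$

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $[X,Y]=XY-YX$. An integral without limits is taken over the unit circle with normalized measure, and $\|F\|_{L^2}^2=\int\|F\|_F^2$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

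The *gain* of the model is $\max_{|z|=1}\|A(z)\|$. It is at most $\sum_k\|A_k\|$, and gain below one implies stability. The *non-normality* is

$$
\nu=\int\|K\|_1,\qquad K=[A^*,A]=[\Phi^*,\Phi].
$$

If the gain is at most $\rho$, then $\|K\|\le\rho^2$, so $\nu\le\rho^2N$. We measure the effect of time reversal by

$$
E=\sum_k\|B_k-A_k^\top\|_F^2,\qquad V=\|\Omega^{1/2}-I\|_F^2,
$$

$$
D=\|\Omega^{-1/2}-I\|_F^2+\sum_k\|\Omega^{-1/2}B_k-A_k^\top\|_F^2 .
$$

The errors $E$ and $V$ correspond to the two conclusions of [4, Theorem 3.1]. The *standardized error* $D$ refers to the backward equation multiplied by $\Omega^{-1/2}$.

**Related Work.** It is classical that the backward series is again a VAR of lag $P$ [1, 7]. Anděl [1] expressed its parameters through the inverse of the stationary covariance. Winkler et al. [8] used these formulas, together with $\det\Omega=1$, to validate time-reversed Granger tests for two series with one-way coupling. For lag one, Kořenek and Hlinka [6] tied exact transposition to normality of the coupling matrix, and examined the deviation numerically on random, brain and climate networks. The idea that normality is the relevant property comes from their work. Our contribution is the sharp quantitative law, for all lags.

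Passing from the forward to the backward model amounts to a matrix spectral factorization. Barclay [2] studied the continuity of this operation, and Ephremidze, Shargorodsky and Spitkovsky [5] made it quantitative. Their estimate for bounded densities with bounded inverse [5, Theorem 1.5] has a constant that can grow exponentially in $N$, even at a fixed gain below one. We borrow Barclay's determinant argument in the proof of Theorem 3.6. The interpolation step in Lemma 3.3 is a Heinz-type inequality; see [3, Ch. IX]. We know of no earlier bound on $E$ or $D$ that is sharp in the gain, the lag and the non-normality.

## 3. MODEL ANALYSIS

We first express time reversal as a factorization and derive an exact identity for its error. We then bound the backward coefficients and their standardized version.

### 3.1 Forward and Backward Factorizations

We use the matrix Fejér–Riesz theorem [9]. A matrix trigonometric polynomial of degree at most $P$ that is positive definite on the circle equals $CC^*$ for a unique polynomial $C$ of degree at most $P$ with $C(0)\succ0$ and $\det C(z)\neq0$ for $|z|\le1$. Let

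$$
CC^*=\Phi^*\Phi .
$$

By uniqueness, the coefficients $C_k$ are real. The spectral density of $y$ is $(\Phi^*\Phi)^{-1}$, so $w(t)=\sum_kC_k^\top y(t+k)$ is white noise with covariance $I$. Since $C^{-1}$ is analytic, $y(t)$ lies in the closed span of $w(t),w(t+1),\dots$. Thus $w(t)$ is orthogonal to $y(t+k)$ for all $k\ge1$. This identifies the backward model:

$$
C(z)=\Big(I-\sum_kB_k^\top z^k\Big)\Omega^{-1/2},\qquad D=\|C-\Phi\|_{L^2}^2,\qquad E=\|C\Omega^{1/2}-\Phi\|_{L^2}^2 .
$$

The functions $\det C$ and $\det\Phi$ have no zeros in the disc and equal moduli on the circle. Hence $\det\Omega=1$. Also $\|C\|=\|\Phi\|$ on the circle, so

$$
E\le 2D+8V\qquad\text{if the gain is at most }1. \tag{1}
$$

Throughout this section we put

$$
Z=\Phi^{-1},\qquad R=\Phi+\Phi^*,\qquad G=ZC,\qquad U=\Phi\,(C^*)^{-1}.
$$

On the circle, $U$ is unitary, $C=\Phi^*U$ and $K=[R,\Phi]$. For every matrix $X$ we have $[Z,X]=Z[X,\Phi]Z$. Since $ZU=(C^*)^{-1}$, the mean value property gives

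$$
\int(\Phi^*)^jZU=\Omega^{1/2},\qquad j=0,1,2,\dots \tag{2}
$$

Finally, cyclicity of the trace gives the pointwise identity

$$
\operatorname{tr}(\Phi GG^*)=\operatorname{tr}(\Phi^*\Phi Z^*)=\operatorname{tr}\Phi . \tag{3}
$$

**Proposition 3.1.** *For every stable model, $E=0$ if and only if $\nu=0$, and in that case $\Omega=I$. If the gain is at most $\rho\le1/2$, then $D+V\lesssim\rho^2\nu$.*

*Proof.* From $CC^*-\Phi\Phi^*=K$ we get $G-(G^*)^{-1}=ZKZU$. The Fourier coefficients of positive index on the left are those of $G$. The constant coefficient is $\Omega^{-1/2}-\Omega^{1/2}$. For $x>0$ we have $(x^{-1}-x)^2\ge(x^{-1}-1)^2+(x-1)^2$, so Parseval's identity yields

$$
\|G-I\|_{L^2}^2+V\le\|ZKZ\|_{L^2}^2 .
$$

If $\nu=0$, it follows that $C=\Phi$, $\Omega=I$ and $E=0$. If $\rho\le1/2$, then $\|Z\|\le2$ and $\|K\|_F^2\le\rho^2\|K\|_1$. The stated bound follows because $C-\Phi=\Phi(G-I)$.

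Conversely, suppose $E=0$. Then $G=\Omega^{-1/2}$, and integrating (3) gives $\operatorname{tr}\Omega^{-1}=N$. Together with $\det\Omega=1$ this forces $\Omega=I$. Hence $C=\Phi$ and $K=0$. □

This argument loses a factor $(1-\rho)^{-4}$ as the gain approaches one. The sharp bounds rest on the following identity.

**Lemma 3.2.** *Let $h=\operatorname{tr}(\Omega^{1/2}+\Omega^{-1/2}-2I)\ge0$. For every stable model,*

$$
\int\operatorname{tr}\big((G-I)^*R\,(G-I)\big)+2h=-2\operatorname{Re}\int\operatorname{tr}(\Phi^*ZKZU).
$$

*Proof.* The first term equals

$$
2\operatorname{Re}\int\operatorname{tr}\big(\Phi GG^*-\Phi G-\Phi^*G+\Phi\big).
$$

By (3), the first and last summands each integrate to $N$. Since $\Phi G=C$, we have $\int\operatorname{tr}\Phi G=\operatorname{tr}\Omega^{-1/2}$. For the remaining summand, $[Z,\Phi^*]=ZKZ$ gives

$$
\Phi^*G=\Phi^*Z\Phi^*U=(\Phi^*)^2ZU+\Phi^*ZKZU .
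$$

By (2), the first term on the right integrates to $\Omega^{1/2}$. Collecting terms proves the lemma. □

### 3.2 Analysis of the Backward Coefficients

Suppose the gain is at most one. Then $\|\Phi\|\le2$ and $\|R\|\le4$. Moreover,

$$
R-\Phi^*\Phi=I-A^*A\succeq0,\qquad R-\Phi\Phi^*=I-AA^*\succeq0. \tag{4}
$$

We have $ZRZ^*=Z^*RZ=Z+Z^*$, and this function has mean $2I$. Therefore

$$
\int(\Phi^*Z)^*(\Phi^*Z)\preceq 2I. \tag{5}
$$

Now suppose the gain is at most $\rho=1-s$ with $s>0$. Then $R\succeq2sI$, and

$$
\Omega\preceq\operatorname{Var}y(t)=\int ZZ^*\preceq s^{-1}I. \tag{6}
$$

Let $Y=R^{1/2}$. The Hermitian part of $Y^{-1}\Phi Y^{-1}$ is $I/2$, so its inverse has norm at most $2$. Hence

$$
\|YZY\|\le2,\qquad \|YZ\|,\ \|ZY\|\le\sqrt{2/s},\qquad\|Z\|\le1/s. \tag{7}
$$

The right side of Lemma 3.2 contains $Z$ twice. The next lemma shows that the two factors together cost only one power of $1/s$.

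**Lemma 3.3.** *If the gain is at most $1-s$, then $\|\Phi^*ZKZ\|_1\le15\|K\|_1/s$ at every point of the circle. Consequently,*

$$
D+2h\le30\,\nu/s. \tag{8}
$$

*Proof.* Let $L=[Y,\Phi]$. Then $YL+LY=K$, so

$$
L=\int_0^\infty e^{-\alpha Y}Ke^{-\alpha Y}\,d\alpha,\qquad \|L\|_1\le\frac{\|K\|_1}{2\sqrt{2s}} .
$$

Also $[Y^3,\Phi]=YK+KY-YLY$. Put $W=[Z,Y]$. From $[Z,Y^3]=[Z,R]Y+Y^2W$ we obtain

$$
Y^3W=(YZY)KZ+(YZ)K(YZ)-(YZY)L(YZ)-(YZ)K(ZY).
$$

By (7), the four terms have trace norms at most $2$, $2$, $1$ and $2$ times $\|K\|_1/s$. Thus $\|Y^3W\|_1\le7\|K\|_1/s$. Applying the same calculation to the matrix $\Phi^*$ and taking adjoints gives the same bound for $WY^3$.

Apply the three lines theorem, in trace norm, to $\zeta\mapsto Y^{3\zeta}WY^{3-3\zeta}$ on the strip $0\le\operatorname{Re}\zeta\le1$. Imaginary powers of $Y$ are unitary, so $\|Y^2WY\|_1\le7\|K\|_1/s$. The first claim now follows from

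$$
\Phi^*ZKZ=R[Z,R]-KZ=Y^3W+Y^2WY-KZ .
$$

By (4), the first term in Lemma 3.2 is at least $\|\Phi(G-I)\|_{L^2}^2=D$. This gives (8). □

The lag enters only through the following estimate.

**Lemma 3.4.** *If $\int FF^*\preceq a^2I$, then $\int\|KF\|_1\le a\sqrt{2P}\,\nu$. If $\int F^*F\preceq a^2I$, the same bound holds for $\int\|FK\|_1$.*

*Proof.* The function $K$ is a trigonometric polynomial of degree less than $P$. Thus $K(z)=\int d(z\bar w)K(w)\,dw$, where $d(z)=\sum_{|j|<P}z^j$ and $dw$ is normalized measure on the circle. Write $K(w)=\sum_i\lambda_ie_ie_i^*$ with orthonormal $e_i$. Then $\|K(w)F(z)\|_1\le\sum_i|\lambda_i|\,\|F(z)^*e_i\|$. The Cauchy–Schwarz inequality in $z$ gives

$$
\int|d(z\bar w)|\,\|K(w)F(z)\|_1\,dz\le a\sqrt{2P}\,\|K(w)\|_1 .
$$

Integrating in $w$ proves the first claim. The second follows by taking adjoints. □

We can now state the main theorem. For $0<\rho<1$ let

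$$
\Lambda(\rho,P)=\frac{\rho^2}{1-\rho}\sqrt{\min\Big\{P,\frac1{1-\rho}\Big\}} .
$$

**Theorem 3.5.** *Every VAR of lag $P$ and gain at most $\rho<1$ satisfies*

$$
\sum_{k=1}^P\|B_k-A_k^\top\|_F^2+\|\Omega^{1/2}-I\|_F^2\ \lesssim\ \Lambda(\rho,P)\,\nu .
$$

*Every stable VAR of gain at most one satisfies $E+V\lesssim N$.*

*Proof.* We begin with the second claim. Equation (2) with $j=1$ and (5) give $\operatorname{tr}\Omega\le\|\Phi^*Z\|_{L^2}^2\le2N$, so $V\le3N$. Also $D\le16N$, and (1) applies.

For $\rho\le1/2$, the first claim follows from Proposition 3.1 and (1). Let $\rho=1-s>1/2$. By (1) and (8), it suffices to prove

$$
V\lesssim\nu s^{-3/2}\qquad\text{and}\qquad V\lesssim\nu\sqrt P/s .
$$

Let $x_i$ be the eigenvalues of $\Omega^{1/2}$. Then

$$
V=\sum_ix_i\,(x_i+x_i^{-1}-2),
$$

and $x_i\le s^{-1/2}$ by (6). Hence $V\le s^{-1/2}h$, and (8) gives the first bound.

For the second bound we need more information on the large eigenvalues. We use (2) with $j=3$. We have $\Phi^*Z=RZ-I$ and

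$$
\Phi^*R^jZ=R^{j+1}Z-R^j+[R^j,\Phi]Z .
$$

Applying this for $j=1,2$, with $[R^2,\Phi]=RK+KR$, gives

$$
(\Phi^*)^3Z=R^3Z+(RK+KR)Z+\Phi^*KZ-R^2-\Phi^*R-(\Phi^*)^2 .
$$

Next, $[Z,R^2]=Z(RK+KR)Z$ gives $R^3Z=RZR^2-RZ(RK+KR)Z$. Substituting, we find

$$
(\Phi^*)^3Z=M+(R+\Phi^*-RZR)\,KZ-(\Phi^*ZK)\,RZ, \tag{9}
$$

where $M=RZR^2-R^2-\Phi^*R-(\Phi^*)^2$.

By (7), $\|RZR\|\le8$ and $\|RZ\|\le\sqrt{8/s}$. In particular, $\|M\|\le60$. Lemma 3.4, applied with (6) and with (5), gives

$$
\int\|KZ\|_1\le\nu\sqrt{2P/s},\qquad\int\|\Phi^*ZK\|_1\le2\nu\sqrt P .
$$

Multiply (9) on the right by $U$ and integrate. By (2),

$$
\Omega^{1/2}=M_0+M_1,\qquad\|M_0\|\le60,\qquad\|M_1\|_1\lesssim\nu\sqrt{P/s}.
$$

Take the trace against the spectral projection of $\Omega^{1/2}$ for the interval $(120,\infty)$. This shows that $\sum_{x_i>120}(x_i-60)\le\|M_1\|_1$, so $\sum_{x_i>120}x_i\le2\|M_1\|_1$. Therefore

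$$
V\le120\,h+\sum_{x_i>120}x_i^2\le120\,h+2s^{-1/2}\|M_1\|_1\lesssim\nu\sqrt P/s .
$$

This proves the theorem. □

Theorem 3.5 contains the result of [4]. Suppose $\|A_k\|_F<\delta$ for all $k$, and $P\delta\le1/2$. Then the gain is at most $P\delta$, and $\nu\le2\sum_k\|A_k\|_F^2\le2P\delta^2$. Hence both $B_k-A_k^\top$ and $\Omega-I$ have Frobenius norm $O(P^{3/2}\delta^2)$, uniformly in $N$. This improves the error terms $o(\delta)$ and $\Theta(\delta)$ stated there.

### 3.3 Analysis of the Standardized Coefficients

The standardized error obeys a better bound, which remains informative when the gain reaches one.

**Theorem 3.6.** *Consider a stable VAR of any lag with gain at most $\rho\le2$ and $\nu\le\eta N$, where $0<\eta\le\rho^2$. Then*

$$
\frac DN\ \lesssim\ \frac{\rho^2\eta}{(1-\rho)_++\sqrt\eta}+(\rho-1)_+ .
$$

*Proof.* For $\rho\le1/2$ this follows from Proposition 3.1. For $\rho>1/2$, in view of (8), it suffices to prove $D\lesssim\lambda N$, where

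$$
\lambda=2(\rho-1)_++\sqrt\eta\le4 .
$$

Consider the damped model $A/(1+\lambda)$, with factor $C_\lambda$ and backward noise covariance $\Omega_\lambda$. Its gain is at most $1-\sqrt\eta/5$, and its non-normality is at most $\eta N$. Put $H=(1+\lambda)C_\lambda$. Applying (8) to the damped model gives

$$
\|H-\Phi-\lambda I\|_{L^2}^2\lesssim\sqrt\eta\,N .
$$

Since $R+\lambda I\succeq0$, we have

$$
HH^*=(\Phi+\lambda I)^*(\Phi+\lambda I)=CC^*+\lambda(R+\lambda I)\succeq CC^* .
$$

Thus the analytic function $J=H^{-1}C$ satisfies $\|J\|\le1$ on the circle.

The matrix $J(0)=\Omega_\lambda^{1/2}\Omega^{-1/2}/(1+\lambda)$ is a product of two positive definite matrices, so its eigenvalues are positive. Its determinant is $(1+\lambda)^{-N}$. The arithmetic–geometric mean inequality gives $\operatorname{tr}J(0)\ge N/(1+\lambda)$, and hence

$$
\|J-I\|_{L^2}^2\le2N-2\operatorname{tr}J(0)\le2\lambda N .
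$$

Finally, $\|H\|\le7$ and $C-\Phi=H(J-I)+(H-\Phi-\lambda I)+\lambda I$. It follows that $D\lesssim\lambda N$. □

### 3.4 Summary and Discussion

Theorem 3.5 controls the dependence structure as well as the coefficients. Suppose every nonzero entry of the $A_k$ has magnitude at least $\mu$, and threshold the forward backward average $(A_k+B_k^\top)/2$ at $\mu/2$. An entry can be misclassified only if $|(B_k^\top-A_k)_{ij}|\ge\mu$. So at most $E/\mu^2\lesssim\Lambda\nu/\mu^2$ triplets $(i,j,k)$ are misclassified.

For example, take circulant matrices $A_k$, for which $\nu=0$, and alter some entries by a total absolute amount $m$. If both models have gain at most $\rho<1$, the new one has $\nu\le4m$. The bound on the number of wrong triplets then does not grow with the network, although the couplings need not be small.

Only second moments were used. The results therefore hold for any white noise with covariance $\gamma I$, if the backward model is read as a best linear predictor.

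## 4. EXTREMAL MODELS

In this section we show that both theorems are sharp. We describe three families of models and then combine them.

### 4.1 Constructions

Let $\mathcal F$ be the closed linear span of the coordinates of $y(1),y(2),\dots$.

**Lemma 4.1.** *Let $\tilde\omega=y(0)-\sum_kA_k^\top y(k)$. For every index $i$ and every $\xi\in\mathcal F$,*

$$
\operatorname{Cov}(\tilde\omega_i,\xi)^2\le\min\{D,E\}\sum_{k\ge0}\|\operatorname{Cov}(y(k),\xi)\|^2 .
$$

*Proof.* Both $\omega(0)$ and $\Omega^{-1/2}\omega(0)$ are orthogonal to $\xi$. Their differences from $\tilde\omega$ are linear combinations of $y(0),\dots,y(P)$, with squared coefficients summing to $E$ and $D$ respectively. Apply the Cauchy–Schwarz inequality. □

**Example 4.1 (Two series).** Let

$$
A(z)=\begin{pmatrix}az&0\\b(z)&0\end{pmatrix}.
$$

Then $\|A\|^2=a^2+|b|^2$, $\|K\|_1=2|b|\,\|A\|$ and $\tilde\omega_2=y_2(0)$.

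(a) Take $a=0$ and $b=\rho(z+z^2)/2$, with $\rho\le1$. The lag is $2$, the gain is $\rho$, and $\nu=\rho^2$. For $\xi=y_2(1)$, the covariance in Lemma 4.1 is $\rho^2/4$ and the sum is at most $3$. Hence $D,E\gtrsim\rho^4$.

(b) For $n\ge2$ and $m\ge1$, take $a=1-1/n$ and $b=z^mf^2/n$, where $f(z)=n^{-1}\sum_{k=0}^{n-1}z^k$. The gain is at most $1-1/(2n)$, and $\nu\le2\int|b|=2/n^2$. The spectral density of $y_2$ is $1+g$, where

$$
g=\frac{|f|^4}{n^2|1-az|^2}\le|f|^4\le1 .
$$

We have $\int g\le1/n$. For $|\theta|\le1/n$ we have $g(e^{i\theta})\ge(\cos1)^4/4$. So for all large $n$, the Fourier coefficients of $g$ satisfy

$$
S:=\sum_{k\ge1}\hat g_k^2=\frac12\Big(\int g^2-\Big(\int g\Big)^2\Big)\gtrsim\frac1n .
$$

Let $\xi=\sum_{k\ge1}\hat g_k\,y_2(k)$. Then $\operatorname{Cov}(y_2(0),\xi)=S$, and $\sum_k\operatorname{Cov}(y_2(k),\xi)^2\le4S$ by Parseval's identity. Also $\operatorname{Cov}(y_1(k),\xi)=\varphi(k+m)$ for a square-summable sequence $\varphi$ that does not depend on $m$. For large $m$, the sum in Lemma 4.1 is therefore at most $5S$. Hence $D\ge S/5\gtrsim1/n$.

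**Example 4.2 (Chain).** Let $y_1(t)=\epsilon_1(t)$ and

$$
y_{k+1}(t)=a_k\,y_k(t-1)+\epsilon_{k+1}(t),\qquad 1\le k<N,
$$

where $a_1\ge\dots\ge a_{N-1}\ge a_N=0$. The coefficient matrix is nilpotent, so the model is stable. Its gain is $a_1$, and $\nu=2a_1^2$.

The variances $\tau_k$ of the coordinates satisfy $\tau_1=1$ and $\tau_{k+1}=1+a_k^2\tau_k$. The sequences $(y_k(t+k))_k$, for different $t$, are independent Gaussian Markov chains. Thus $\Omega$ is diagonal, and

$$
\Omega_{kk}=\frac1{\tau_k^{-1}+a_k^2},\qquad (B_1)_{k,k+1}=\frac{a_k}{\tau_k^{-1}+a_k^2}.
$$

(a) Take $N=n+2$, $a_1=\dots=a_n=r$ and $a_{n+1}=\tau_{n+1}^{-1/2}$, with $n$ large. Then

$$
E\ge\big(\tau_{n+1}^{1/2}/2-\tau_{n+1}^{-1/2}\big)^2 .
$$

For $r=1-1/n$ we have $\tau_{n+1}\ge n/16$, so $E\gtrsim n$. For fixed $r>1$ we get $E\gtrsim r^{2n}$.

(b) Let $1<\rho\le2$ and $\ell=\lfloor n\log_2\rho\rfloor$. Take $n$ weights equal to $\rho$, followed by $\ell$ weights equal to $1/2$, so that $N=n+\ell+1$. For $1\le j\le\ell$ we have $\tau_{n+j}\ge\rho^{2n}4^{1-j}\ge4$, and hence $\Omega_{n+j,n+j}\ge2$. Thus $D\gtrsim\ell$. As $n\to\infty$, we get $\nu/N\to0$ and $\liminf D/N\gtrsim\rho-1$.

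The last family gives the dependence on the lag. It builds up a signal of large variance on a ring, copies it to an outside series, and then erases it from the ring. Spreading the copying over $p$ lags keeps the non-normality of order $p^{-1/2}$.

**Example 4.3 (Ring).** Let $4\le p\le n$, with $n$ larger than an absolute constant. Put $q=1-3/p$ and $r=1-1/n$. The series are $x_j$, indexed modulo $2p+n$, and two further series $u$ and $v$. Let $a_j=q$ for $0\le j<2p$, and $a_j=r$ otherwise. The model, of lag less than $2p$, is

$$
\begin{aligned}
x_j(t)&=a_{j-1}\,x_{j-1}(t-1)-\mathbf 1_{\{p<j\le2p\}}\frac{\kappa}{p^2}\sum_{k=1}^px_k(t-j+k)+\epsilon_j(t),\\
u(t)&=\frac1p\sum_{k=1}^px_k(t-2p+k)+\epsilon_u(t),\\
v(t)&=\beta\,u(t-1)+\epsilon_v(t).
\end{aligned}
$$

The constant $\kappa$ is defined by

$$
q^{2p}=\frac\kappa{p^2}\Big(\sum_{k=1}^pq^k\Big)\Big(\sum_{k=0}^{p-1}q^k\Big). \tag{10}
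$$

Both sums are at least $pq^p$, so $0<\kappa\le1$. We choose $\beta\lesssim n^{-1/2}$ below.

*Gain.* The matrix $A(z)$ splits into three blocks with disjoint rows and disjoint columns. The first consists of the columns $x_0,\dots,x_{2p-1}$. It contains a shift of norm $q$, a rank-one part with entries $-\kappa p^{-2}z^{j-k}$ and norm $\kappa/p$, and the row of $u$, which has norm $p^{-1/2}$. Its squared norm is at most

$$
(1-2/p)^2+1/p\le1-2/p\le r^2 .
$$

The other two blocks have norms $r$ and $\beta$. So the gain is at most $1-1/n$.

*Non-normality.* Write $A=A^\circ+A'$, where $A^\circ$ is the cyclic shift with weights $a_jz$. The self-commutator of $A^\circ$ has trace norm $2(r^2-q^2)\le12/p$. Also $\|A'\|_1\le1/p+p^{-1/2}+\beta$. Since $\|A\|,\|A^\circ\|\le1$,

$$
\nu\le12/p+4\max_{|z|=1}\|A'\|_1\lesssim p^{-1/2}.
$$

*Error.* Follow a unit impulse in $x_0$ at time $-2p$. It reaches $x_j$ at time $j-2p$, and by (10) it is cancelled exactly at $x_{2p}(0)$. Its effect on $u(0)$ is

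$$
c_0=\frac1p\sum_{k=1}^pq^k\ge q^p\ge4^{-4}.
$$

It has no effect on $x(t)$ or $u(t)$ for $t\ge1$. Let $\mathcal H$ be the closed span of these future values of $x$ and $u$, and put

$$
\chi=\sum_{i=0}^{n-1}r^i\,\epsilon_{-i}(-2p-i).
$$

The $i$th shock in this sum reaches $x_0(-2p)$ with factor $r^i$. Therefore $\chi\perp\mathcal H$ and $\operatorname{Cov}(u(0),\chi)=c_0\operatorname{Var}\chi$. Moreover, $\operatorname{Var}\chi\ge n/16$.

Let $e$ be the residual of $u(0)$ after projection on $\mathcal H$, and let $\sigma^2=\operatorname{Var}e$. The Cauchy–Schwarz inequality gives $\sigma^2\ge c_0^2\operatorname{Var}\chi\gtrsim n$. This number does not depend on $\beta$, so we may set $\beta=1/\sigma$.

The variable $\xi=\beta e+\epsilon_v(1)$ differs from $v(1)$ by an element of $\mathcal H$, so it lies in $\mathcal F$. It is orthogonal to $\mathcal H$ and to $v(t)$ for $t\ge2$. Also $\operatorname{Cov}(u(0),\xi)=\sigma$ and $\operatorname{Cov}(v(1),\xi)=2$. Taking the covariance of the backward equation for $u(0)$ with $\xi$ gives $(B_1)_{uv}=\sigma/2$. On the other hand, $(A_1^\top)_{uv}=1/\sigma$. Hence $E\gtrsim n$, while $N=2p+n+2\le4n$.

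### 4.2 Sharpness Results

Let $\mathcal E_P(\rho,\eta)$ be the supremum of $E/N$ over all $N$ and all stable models with lag at most $P$, gain at most $\rho$ and $\nu\le\eta N$. Let $\mathcal D(\rho,\eta)$ be the corresponding supremum of $D/N$, with the lag unrestricted.

**Theorem 4.2.** *Let $0<\eta\le\rho^2$. Suppose that $P\ge2$, or that $P=1$ and $\rho\ge1/2$. Then*

$$
\mathcal E_P(\rho,\eta)\asymp\begin{cases}\min\{\Lambda(\rho,P)\,\eta,\ 1\},&\rho<1,\\ 1,&\rho=1,\end{cases}
$$

*and $\mathcal E_P(\rho,\eta)=\infty$ for $\rho>1$. For $\rho\le2$,*

$$
\mathcal D(\rho,\eta)\asymp\frac{\rho^2\eta}{(1-\rho)_++\sqrt\eta}+(\rho-1)_+ .
$$

*Proof.* The upper bounds are Theorems 3.5 and 3.6.

Adding uncoupled white noise series to a model leaves its gain, $\nu$, $E$ and $D$ unchanged. We can thus enlarge any model to dimension $\max\{N,\lceil\nu/\eta\rceil\}$. So each model with admissible gain and lag gives

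$$
\mathcal E_P\ge\frac E{N+\nu/\eta},\qquad\mathcal D\ge\frac D{N+\nu/\eta}. \tag{11}
$$

Fix absolute constants $\rho_0<1$ close to one and $\eta_0>0$ small, so that the integers $n$ chosen below are large enough for the examples.

*The case $\rho\le\rho_0$.* Both claimed orders are $\rho^2\eta$, and Example 4.1(a) with (11) attains them. If $P=1$ and $\rho\ge1/2$, use instead the chain with $N=2$ and $a_1=1/2$, which has $E>0$.

*The error $E$ for $\rho>\rho_0$.* For every large $n$ there is a model of lag at most $P$ and gain at most $1-1/n$ with

$$
N\lesssim n,\qquad E\gtrsim n,\qquad\nu\lesssim\min\{P,n\}^{-1/2}.
$$

For $P\ge8$ this is Example 4.3 with $p=\min\{\lfloor P/2\rfloor,n\}$. For $P<8$ it is Example 4.2(a). If $1-1/n\le\rho$, then (11) gives

$$
\mathcal E_P\gtrsim\min\big\{\eta\,n\sqrt{\min\{P,n\}},\ 1\big\}.
$$

For $\rho<1$ take $n=\lfloor1/(1-\rho)\rfloor$. For $\rho=1$ let $n\to\infty$. For $\rho>1$, Example 4.2(a) with $r=\rho$ has $\nu/N\to0$ and $E/N\to\infty$.

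*The error $D$ for $\rho>\rho_0$.* If $\eta\ge\eta_0$, the claimed order is constant, and Example 4.1(a) with gain $\rho_0$ suffices. Otherwise use Example 4.1(b) with

$$
n=\Big\lfloor\frac1{2(1-\rho)_++\sqrt\eta}\Big\rfloor .
$$

Its gain is at most $\rho$, and $n^2\eta\le1$. Hence (11) gives $\mathcal D\gtrsim n\eta$, which is the order of the first term. For $\rho>1$, Example 4.2(b) gives $\mathcal D\gtrsim\rho-1$, which is the second. □

## 5. CONCLUSION AND FUTURE WORK

We determined how far time reversal can be from transposing a vector autoregression. Below gain one, the squared error is at most proportional to the non-normality, with a factor that is independent of the dimension and optimal in the gain and the lag. At gain one, the standardized coefficients still obey a sharp square-root law. Above gain one, stable models with vanishing non-normality per series can keep a fixed standardized error per series.

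These results concern population coefficients. Combining them with a finite-sample analysis of the forward backward Lasso is a natural next step. The dependence of the standardized error on a fixed lag remains open, as does a comparable theory for the binary models of [4].
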